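# A Short Proof of the Performance Bound for Markov Decision Problems with KL Control Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Abbasi-Yadkori, Bartlett, Chen and Malek (2015), which bounds the total cost of a policy obtained by convex optimization in a Markov decision problem with Kullback-Leibler control cost. The proof shifts an index in the cost of a single trajectory and applies $\log s\le s-1$. It dispenses with the policy evaluation recursion, Jensen's inequality and the assumption that there are no loops. It also exposes a normalization at the terminal state that the original proof uses implicitly. We recover the published bound under this normalization, give the corrected bound without it, and show by example that the correction cannot be dropped. The same argument proves the average cost theorem.

## 1. Introduction

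This paper concerns the linearly solvable Markov decision problems (MDPs) of Todorov (2006). Let $\mathcal X$ be a finite state space, $P_0$ a transition matrix and $q:\mathcal X\to[0,Q]$ a state cost. A policy is a transition matrix $P$, and its loss in state $x$ is

$$\ell(x,P)=q(x)+\sum_{y}P(x,y)\log\frac{P(x,y)}{P_0(x,y)}. \tag{1}$$

For large state spaces, Abbasi-Yadkori et al. (2015) approximate the value function by $-\log\Psi w$, where $\Psi$ is a feature matrix, and choose $w$ by minimizing a convex objective. Their main result, Theorem 1, compares the resulting greedy policy with every other greedy policy in the class.

Our contribution is a simpler proof of that result. The idea is that their objective, evaluated on one trajectory, is an upper bound on the cost that the greedy policy incurs along that trajectory. This can be read off from the formula for the policy, so no equation for the policy's value function has to be set up or solved.

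The published statement needs one qualification. Its proof requires the approximate value functions to vanish at the terminal state. This condition is not listed among the hypotheses, and the statement is false if it is simply omitted. We therefore allow arbitrary terminal values and carry a boundary term, which is zero under the condition.

### 1.1. Related Work

The only earlier proof we know is the original one (Abbasi-Yadkori et al., 2015, Appendix B). We keep its overall plan of relating the objective to the true cost at both parameter vectors. Section 2.2 lists the steps that we remove.

The tools are not new. Kappen et al. (2012) treat the KL cost as a log-likelihood ratio of trajectories. The cancellation we use underlies potential-based shaping (Ng et al., 1999) and path consistency (Nachum et al., 2017; 2018), and Hu et al. (2026) use a similar decomposition for generative flow networks. Grześ (2017) discusses the role of the terminal potential in shaping. Xie & Jiang (2020) prove telescoping performance bounds for discounted MDPs and stress the benefit of keeping the signs of the Bellman errors. Our stationarity argument for average cost is the balance constraint of Manne (1960). The proofs below rely on no result from these papers.

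### 1.2. Notation

Functions on $\mathcal X$ are identified with vectors. Logarithms, exponentials, ratios, absolute values, maxima, minima and inequalities act coordinatewise, as does the product $\odot$. For a positive vector $m$, let $\|F\|_{1,m}=\sum_x m(x)|F(x)|$. We take $0\cdot\infty=0$.

## 2. MDPs with Total Cost Criterion

We first recall the policy class and the convex objective, and then state the bound.

Fix an initial state $x_1$ and a terminal state $z$ with $q(z)=0$ and $P_0(z,z)=1$. Assume that the chain $P_0$ started at $x_1$ reaches $z$ with probability one. Let $\Psi\in\mathbb R^{|\mathcal X|\times d}$ and $\mathcal W\subset\mathbb R^d$ satisfy $\Psi w\ge g$ for all $w\in\mathcal W$, where $g>0$ is a constant. Define

$$f_w=\Psi w,\qquad a_w=e^{-q}\odot P_0f_w,\qquad J_w=-\log f_w .$$

The Bellman operator is $(LJ)(x)=\min_P\{\ell(x,P)+(PJ)(x)\}$. The greedy policy for $J_w$ and the minimum are given by Todorov's formulas,

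$$P_w(x,y)=\frac{e^{-q(x)}P_0(x,y)f_w(y)}{a_w(x)},\qquad LJ_w=-\log a_w . \tag{2}$$

Indeed, the expression being minimized equals $\mathrm{KL}\big(P(x,\cdot)\,\|\,P_w(x,\cdot)\big)-\log a_w(x)$.

Write $\mathbb E_w$ for expectation under $P_w$ started at $x_1$. The total cost of $P_w$, denoted $J_{P_{J_w}}(x_1)$ in the original paper, is

$$C_w=\mathbb E_w\sum_{t\ge1}\ell(x_t,P_w).$$

Since $\mathcal X$ is finite and $P_w$ has the same support as $P_0$, the time to reach $z$ has finite mean under $P_w$. No loss is incurred at $z$, so $C_w$ is finite.

### 2.1. The Convex Objective

Denote the Bellman error and its exponentiated counterpart by

$$\delta_w=LJ_w-J_w=\log(f_w/a_w),\qquad r_w=|f_w-a_w|.$$

Let $\mathcal T$ be the set of trajectories $T=(x_1,\dots,x_n)$ that end on first reaching $z$. We also write $P_w$ for the distribution that this policy induces on $\mathcal T$. Sums over $x\in T$ count multiplicity. Whether they include $z$ is immaterial, because $\delta_w(z)=r_w(z)=0$.

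Given a distribution $v$ on $\mathcal T$ and a constant $H>0$, the objective is

$$c(w)=J_w(x_1)+H\,\mathbb E_v\sum_{x\in T}r_w(x). \tag{3}$$

A point $\widehat w\in\mathcal W$ is $\epsilon$-optimal if $c(\widehat w)\le c(w)+\epsilon$ for all $w\in\mathcal W$.

### 2.2. Analysis

**Theorem 1.** *Let $H\ge e^{Q-\log g}$ and let $\widehat w$ be $\epsilon$-optimal. For every $w\in\mathcal W$, with $l_w=\min(J_w,LJ_w)$,*

$$
\begin{aligned}
C_{\widehat w}-C_w\le{}&\epsilon+\|P_{\widehat w}-v\|_1\sup_{T\in\mathcal T}\sum_{x\in T}|\delta_{\widehat w}(x)|\\
&+\mathbb E_w\sum_{x\in T}|\delta_w(x)|+H\,\mathbb E_v\sum_{x\in T}e^{-l_w(x)}|\delta_w(x)|\\
&+J_w(z)-J_{\widehat w}(z).
\end{aligned} \tag{4}
$$

*In particular, if the value functions in the class vanish at $z$, the last line is zero and (4) is exactly inequality (12) of Abbasi-Yadkori et al. (2015).*

Appendix A contains the complete proof. In outline, a step from $x$ to $y$ under $P_w$ costs $\log(f_w(y)/a_w(x))$. Along a trajectory, moving each numerator to the next term turns these costs into the Bellman errors $\log(f_w(x)/a_w(x))$. The inequality $\log s\le s-1$ bounds each of these by the penalty $Hr_w(x)$ in (3).

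The original proof is also elementary, but three of its parts become unnecessary.

1. Its Lemma 3 expands the greedy loss, substitutes it into the policy evaluation equation, derives a recursion for $J_{P_J}-J$, and solves the recursion using the absence of loops. Here one shift of index suffices, and loops are allowed.
2. Its estimate (19) bounds both $J_{\widehat w}$ and, through Jensen's inequality, $LJ_{\widehat w}$. We need only $a_{\widehat w}\ge e^{-Q}g$, which is immediate from the definition.
3. It controls the absolute Bellman error at $\widehat w$ by the penalty, through a two-sided comparison of exponentials. We need only an upper bound on the signed error, which the tangent line to the logarithm provides.

The normalization enters the original proof in its Lemma 3, whose identity holds only when $J(z)=0$. The property $(LJ-J)(z)=0$ invoked there holds for every $J$, so it does not supply this condition. Appendix C gives a three-state problem in which (4) fails if its last line is deleted.

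## 3. MDPs with Average Cost Criterion

We now drop the terminal state, keep $f_w$, $a_w$ and $P_w$ as above, and write $h_w=-\log f_w$. Let $\mu_w$ be a stationary distribution of $P_w$, and let $\lambda_w=\sum_x\mu_w(x)\ell(x,P_w)$. When the chain is irreducible, as the original paper assumes, $\lambda_w$ is the long-run average cost from any state.

Fix a number $b$, regarded as an estimate of the optimal average cost, and a positive vector $v$ on $\mathcal X$. The objective and the Bellman error become

$$\bar c(w)=v^\top|e^{-b}f_w-a_w|,\qquad \bar\delta_w=Lh_w-h_w-b .$$

The following is Theorem 2 of Abbasi-Yadkori et al. (2015).

**Theorem 2.** *Let $\widehat w$ be $\epsilon$-optimal for $\bar c$. Put $u_w=\max(Lh_w,h_w+b)$ and $l_w=\min(Lh_w,h_w+b)$. For every $w\in\mathcal W$,*

$$\lambda_{\widehat w}-\lambda_w\le|b-\lambda_w|+\|e^{-u_{\widehat w}}\odot v-\mu_{\widehat w}\|_1\|\bar\delta_{\widehat w}\|_\infty+\|\bar\delta_w\|_{1,\,e^{-l_w}\odot v}+\epsilon. \tag{5}$$

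The proof is in Appendix B. The shift of index becomes the fact that consecutive states of a stationary chain have the same distribution. This replaces the matrix powers and Cesàro limits in Lemma 4 of the original paper.

## A. Proof of Section 2

*Proof of Theorem 1.* For any $w\in\mathcal W$, (1) and (2) show that $\ell(x,P_w)$ is the mean of $\log(f_w(y)/a_w(x))$ over the next state $y$. These terms are bounded and the length $n$ of the trajectory has finite mean, so we may sum them under the expectation. Shifting the index in the numerators gives

$$C_w=\mathbb E_w\sum_{t<n}\log\frac{f_w(x_{t+1})}{a_w(x_t)}=J_w(x_1)-J_w(z)+\mathbb E_w\sum_{x\in T}\delta_w(x). \tag{6}$$

Since $\log s\le s-1$ and $a_{\widehat w}\ge e^{-Q}g\ge1/H$,

$$\delta_{\widehat w}\le\frac{f_{\widehat w}-a_{\widehat w}}{a_{\widehat w}}\le Hr_{\widehat w}. \tag{7}$$

Let $M=\|P_{\widehat w}-v\|_1\sup_T\sum_{x\in T}|\delta_{\widehat w}(x)|$, which we may assume is finite. Replacing $P_{\widehat w}$ by $v$ changes the mean of $\sum_{x\in T}\delta_{\widehat w}(x)$ by at most $M$. Hence

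$$
\begin{aligned}
C_{\widehat w}+J_{\widehat w}(z)
&\le M+J_{\widehat w}(x_1)+\mathbb E_v\sum_{x\in T}\delta_{\widehat w}(x) &&\text{by (6)}\\
&\le M+c(\widehat w) &&\text{by (7)}\\
&\le M+\epsilon+c(w) &&\text{by $\epsilon$-optimality}\\
&=M+\epsilon+C_w+J_w(z)-\mathbb E_w\sum_{x\in T}\delta_w(x)+H\,\mathbb E_v\sum_{x\in T}r_w(x) &&\text{by (3), (6).}
\end{aligned}
$$

This implies (4), because $-\delta_w\le|\delta_w|$ and $r_w=e^{-l_w}\odot(1-e^{-|\delta_w|})\le e^{-l_w}\odot|\delta_w|$. $\square$

## B. Proof of Section 3

*Proof of Theorem 2.* Draw $x\sim\mu_{\widehat w}$ and $y\sim P_{\widehat w}(x,\cdot)$. These states have the same distribution, so

$$\lambda_{\widehat w}=\mathbb E\log\frac{f_{\widehat w}(y)}{a_{\widehat w}(x)}=\mathbb E\log\frac{f_{\widehat w}(x)}{a_{\widehat w}(x)}=b+\mu_{\widehat w}^\top\bar\delta_{\widehat w}.$$

For any $w\in\mathcal W$,

$$|e^{-b}f_w-a_w|=e^{-u_w}\odot(e^{|\bar\delta_w|}-1)=e^{-l_w}\odot(1-e^{-|\bar\delta_w|}).$$

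Since $1+s\le e^s$, this vector lies between $e^{-u_w}\odot|\bar\delta_w|$ and $e^{-l_w}\odot|\bar\delta_w|$. Writing $M$ for the second term on the right of (5), we obtain

$$
\begin{aligned}
\lambda_{\widehat w}-b\le\mu_{\widehat w}^\top|\bar\delta_{\widehat w}|
&\le M+(e^{-u_{\widehat w}}\odot v)^\top|\bar\delta_{\widehat w}|\le M+\bar c(\widehat w)\\
&\le M+\epsilon+\bar c(w)\le M+\epsilon+\|\bar\delta_w\|_{1,\,e^{-l_w}\odot v}.
\end{aligned}
$$

Adding $b-\lambda_w\le|b-\lambda_w|$ gives (5). $\square$

## C. The Terminal Term

This example is not used in the proofs. It shows that the last line of (4) cannot be deleted for unnormalized features, even when there are no loops, $\mathcal W$ is convex and the minimization is exact.

Take states $x_1,y,z$ with $q=0$, $P_0(x_1,y)=P_0(x_1,z)=1/2$ and $P_0(y,z)=P_0(z,z)=1$. Let $\Psi$ be the identity and

$$\mathcal W=\{w_s=(1+s/2,\;1,\;1+s):0\le s\le1\}.$$

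We may take $Q=0$ and $g=H=1$. Let $v$ give probability $1/3$ to $(x_1,y,z)$ and $2/3$ to $(x_1,z)$. Then $r_{w_s}(x_1)=0$ and $r_{w_s}(y)=s$, so

$$c(w_s)=-\log(1+s/2)+s/3 .$$

The derivative $1/3-1/(2+s)$ is nonpositive on $[0,1]$, so $\widehat w=w_1$ is optimal with $\epsilon=0$. By (2), $P_{\widehat w}=v$.

Compare $\widehat w$ with $w=w_0$, for which $\delta_w=0$ and $C_w=0$. Every term on the right of (4) vanishes except $J_w(z)-J_{\widehat w}(z)=\log2$. However,

$$C_{\widehat w}-C_w=\tfrac13\log\tfrac23+\tfrac23\log\tfrac43=\tfrac13\log\tfrac{32}{27}>0 .$$
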